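# Fast Pareto improvement and the approximability of blocking pairs in the Roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider instances of the Stable Roommates problem with strict preferences, $n$ agents and $m$ acceptable pairs. We give a deterministic $O(m\log^3 n)$ algorithm that turns any matching into a Pareto optimal matching in which no agent is worse off. Hence a maximum Pareto optimal matching can be found in $O(\sqrt{n}\,m)$ time, which answers a question of Abraham and Manlove. We also prove that the minimum number of blocking pairs is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even for complete lists; the previous bound was $n^{1/2-\varepsilon}$. For lists of length at most $d$, with $d$ sufficiently large, it is NP-hard to approximate within $\delta d$ for an absolute constant $\delta>0$. This matches the known ratio $2d-3$ up to a constant factor.

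## 1 Introduction

An instance of the Stable Roommates problem (SR) is a graph $G=(V,E)$ in which every vertex, or *agent*, ranks its neighbours in strict order. We write $n=|V|$ and $m=|E|$, and assume that the input has no isolated agent. An agent compares matchings by its partner in them, and prefers any neighbour to being unmatched. An edge *blocks* a matching $M$ if each of its ends prefers the other to its situation in $M$. The set of such edges is denoted by $bp(M)$. Some instances have no matching with $bp(M)=\emptyset$ [18].

Write $M'\preceq M$ if no agent is worse off in $M'$ than in $M$. Since preferences are strict, $M$ is *Pareto optimal* exactly when $M'\preceq M$ implies $M'=M$.

Abraham and Manlove [3] used weighted matching to find a Pareto optimal matching of maximum cardinality in $O(\sqrt{n\alpha(m,n)}\,m\log^{3/2}n)$ time. With the later algorithm of Duan, Pettie and Su [12], their method takes $O(\sqrt n\,m\log n)$ time. They asked whether $O(\sqrt n\,m)$ is possible, as it is in house allocation [2].

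They also proved the NP-hardness of *Min-BP*, the problem of minimising $|bp(M)|$, and asked how well it can be approximated. Abraham, Biró and Manlove [1] proved hardness within $n^{1/2-\varepsilon}$, and within $n^{1-\varepsilon}$ when ties are allowed. The former is still the bound reported for strict preferences in [19]. Biró, Manlove and McDermid [6] achieved ratio $2d-3=O(n)$ for lists of length at most $d$, where $d\ge3$. With the optimum as parameter, Min-BP is W[1]-hard to solve [8], and also to approximate within any computable function of the optimum [9].

This paper answers both questions. Section 2 collects the tools that we need. In Section 3 we show that any matching $M$ can be turned into a Pareto optimal $M'\preceq M$ in $O(m\log^3n)$ time (Theorem 1). A maximum Pareto optimal matching therefore costs one unweighted matching computation plus near-linear time. In Section 4 we prove the two hardness bounds stated in the abstract. We also rule out ratio $n/g(n)$ for every computable, non-decreasing, unbounded $g$, unless FPT = W[1] (Theorem 2).

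We end this section with two remarks on related work. Firstly, Pareto improvement of a given matching was studied in [3], with an $O(m^2)$ bound, and by Morrill [23]. Aziz, Brandt and Harrenstein [4] gave a cubic-time algorithm that allows ties. Kuwahara [20] finds a single improvement, again allowing ties, in $O(\sqrt n\,m)$ time, but the result need not be Pareto optimal. His analysis, like ours, pays for failed searches using the odd sets that they reveal.

Secondly, several of our ingredients are known. Our search combines serial dictatorship with depth-first blossom search in the style of [5, 15, 17], and one step uses Top Trading Cycles [25]. The main new element is the procedure that repairs this search at every scale. In Section 4, replicating gadgets to amplify a gap follows [1, 7], and the Hadamard code is a standard device. The gain comes from enforcing a penalty of order $L$ with a number of agents that is only linear in $L$.

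## 2 Preliminary definitions and results

We write $uv$ for an edge, $V(F)$ for the set of agents covered by a matching $F$, and $Y+v$ and $Y-v$ for adding and removing an element. Subgraphs inherit preferences. Running times refer to the word RAM.

A matching is *near-perfect* if it misses exactly one vertex. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. For a graph $H$ with a near-perfect matching, define
$$D(H)=\{v: H-v\text{ has a perfect matching}\}.$$
Let $A(H)$ be the set of vertices outside $D(H)$ with a neighbour in $D(H)$, and let $R(H)=D(H)\cup A(H)$.

**Proposition 1 (Gallai–Edmonds; see [21]).** *The graph $H[D(H)]$ has $|A(H)|+1$ components, all factor-critical. Every near-perfect matching of $H$ matches $A(H)$ into distinct components, restricts to a near-perfect matching of each component, and matches $V(H)\setminus R(H)$ within itself.*

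In particular, $H$ and $H[R(H)]$ have the same sets $D$ and $A$.

Given a near-perfect matching, Edmonds' search [13] from the missed vertex labels exactly the vertices of $R(H)$. It identifies $D(H)$ and yields a perfect matching of $H-v$ for any specified $v\in D(H)$. Its running time is linear in the part of the graph explored [16]. If $H$ has maximum degree at most 3, we can therefore decide in $O(s)$ time whether $|R(H)|\ge s$, and list $D(H)$ and $A(H)$ if not.

**Proposition 2.** *Let $H$ have a near-perfect matching. Let $Y_0,\dots,Y_t,T$ be disjoint vertex sets with $|T|=t$, such that each $Y_i$ has odd size and all its outside neighbours lie in $T$. Then $R(H)\subseteq T\cup Y_0\cup\dots\cup Y_t$.*

*Proof.* Every matching misses a vertex of some $Y_i$. Hence $D(H)\subseteq\bigcup_i Y_i$, and the claim follows by taking neighbours. □

The next reduction adds preferences to the usual splitting of a vertex into a path (compare [10]). Its proof is in the Appendix.

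**Proposition 3.** *From an instance $G$ with $m$ edges and a perfect matching, we can construct in $O(m)$ time an instance $G'$ with at most $4m$ agents and maximum degree at most 3. There is a bijection between the perfect matchings of $G$ and of $G'$ that, in both directions, preserves $\preceq$ and is computable in $O(m)$ time.*

Our algorithm repeatedly breaks an instance into independent parts.

**Definition 1.** A *split* of $G$ is a triple $(F,V_1,V_2)$ such that:

1. $F$ is a matching, and $V$ is the disjoint union of $V(F)$, $V_1$ and $V_2$;
2. $G[V_1]$ and $G[V_2]$ have perfect matchings, which are supplied with the split;
3. every perfect matching of $G$ in which no agent of $V(F)$ is worse off than in $F$ contains $F$ and has no edge between $V_1$ and $V_2$.

**Proposition 4.** *Let $(F,V_1,V_2)$ be a split, and let $M_i$ be a Pareto optimal perfect matching of $G[V_i]$ for $i=1,2$. Then $F\cup M_1\cup M_2$ is Pareto optimal in $G$.*

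*Proof.* Any $M'\preceq F\cup M_1\cup M_2$ is perfect. By Condition 3 it consists of $F$ and matchings $M_i'\preceq M_i$ of $G[V_i]$. Hence $M_i'=M_i$. □

## 3 Maximum Pareto optimal matchings

We first describe a search in which agents choose partners in order of preference, and show that it produces splits. An unrestricted search might explore almost the whole graph and split off only a few agents. We then show how to steer it so that its cost is nearly proportional to its progress.

### A search in order of preference

In this subsection $G$ is arbitrary. A *run* starts from an agent $a$, the set $U=V-a$ of *unvisited* agents, and a matching $N$ in $G[U]$. It executes Scan($a$), shown in Figure 1. It maintains disjoint sets called *blocks*, each with an agent as its *owner*. Initially there are none.

```
Scan(y):
  B := {y};
  for each z on y's list, most preferred first
    if z ∈ U and N does not cover z
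      halt the whole run at z;
    else if z ∈ U                                  // grow
      w := N(z);  record the pair zw;
      remove z and w from U, and zw from N;
      C := Scan(w);  make C a block with owner z;
    else if z lies in a block C, with owner t      // enter
      C ceases to be a block and t ceases to be an owner;
      B := B ∪ C ∪ Scan(t);
    else skip z;
  return B;
```
**Fig. 1.** Procedure Scan.

A *step* is either the examination of one list entry, up to the start of any resulting call, or a return together with the caller's update. Between steps, we allow $N$ to be replaced by any other matching in $G[U]$. Each agent is scanned at most once, so a visited agent $v$ accounts for at most $\deg(v)+1$ steps.

An agent is *finished* once its call has returned. We say that $y$ has *dealt with* $z$ once it has skipped $z$ or the call made for $z$ has returned. By inspection:

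> $(\ast)$ Immediately after $y$ has dealt with $z$, the agent $z$ is visited and lies in no block.

In a given state, let $y_1=a,y_2,\dots,y_h$ be the agents with active calls, and let $B_1,\dots,B_h$ be their sets $B$. For $i<h$, let $z_i$ be the current entry of $y_i$. Let $C_i$ be the block entered at $z_i$, or $\{z_i\}$ in the case of a grow step. Let $T$ be the set of owners, and put
$$F=\{y_iz_i:i<h\},\qquad S=V(F)+y_h,\qquad X=\bigcup_{i\le h}(B_i-y_i)\cup\bigcup_{i<h}(C_i-z_i).$$
The sets $U,S,T,X$ and the blocks partition $V$. All agents in $X$ or in blocks are finished.

The *territory* of a call Scan($w$) made by a grow step consists of $w$ and the agents removed from $U$ during the call so far.

**Lemma 1.** *The following hold throughout a run.*

- *(a) No finished agent has a neighbour in $U$.*
- *(b) Each $B_i-y_i$ is a union of recorded pairs, and so is each block together with its owner.*
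- *(c) No block has a finished neighbour outside itself. Thus its outside neighbours lie in $S\cup T$.*
- *(d) Every block induces a factor-critical graph.*
- *(e) Let $Z$ be the territory of a call made by a grow step. While the call is active, $G[Z-y_h]$ has a perfect matching. Just after it returns, $Z$ consists of the block that it returned, together with some further blocks and their owners.*

*Proof.* Part (a) follows from $(\ast)$, and (b) is preserved by both updates in Figure 1. We prove the other parts together by induction on the number of steps.

For (e), all agents of $Z$ were in $U$ just before the grow step. By (a), none is adjacent to an agent that was finished at that time. So the call and its descendants never enter an older block, and their sets $B_i$, $C_i$, blocks and owners partition $Z$. This gives the second assertion. For the first, take the edges of $F$ inside $Z$, the recorded pairs given by (b), and perfect matchings of the sets $C_i-z_i$ inside $Z$, which exist by (d).

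For (c), only a return needs checking. Suppose that $y$ finishes, and let $z$ be a neighbour of $y$. Just after $y$ dealt with $z$, the agent $z$ was visited and in no block. Every block created since then lies in the territory of a call that began later, and so does not contain $z$. Hence $y$ has no neighbour in an existing block, and those blocks still satisfy (c).

If the return creates a block $C$, then $C$ has no neighbour that finished before the call began. Every other finished agent outside $C$ lies in another block of the territory, and we have just seen that those blocks satisfy (c). Hence so does $C$.

For (d), let $C$ be a newly returned block with territory $Z$, and let $v\in C$. Apply (e) at the moment when Scan($v$) began, and add the pairs recorded since. This gives a perfect matching of $G[Z-v]$. The other blocks in $Z$ are odd, and by (c) their outside neighbours in $Z$ are among their owners. They therefore use up all these owners, so $C-v$ is matched within itself. □

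By (b) and (d), the set $V\setminus(U\cup S)$ has a perfect matching. It can be found with one Edmonds search in each $C_i$, in time linear in the total degree of the visited agents.

**Lemma 2.** *In any state, let $M'$ be a matching that covers all visited agents.*

- *(a) If $F\subseteq M'$, then $M'(y_h)$ lies in a block or in $U$. In the latter case $M'$ matches $V\setminus(U\cup S)$ within itself.*
- *(b) If $M'$ contains $y_jz_j$ for all $j<i$, then $M'(y_i)$ is not an entry that $y_i$ has dealt with.*
- *(c) If no $y_i$ with $i<h$ is worse off in $M'$ than in $F$, then $F\subseteq M'$. If the run halts at $z$, the same holds for $F+y_hz$ and the agents $y_1,\dots,y_h$.*

*Proof.* For (a), suppose that $M'(y_h)$ is in no block. The $|T|$ blocks are odd, so by Lemma 1(c) they use up all of $T$. Agents of $X$ have no neighbours in $U$ or in blocks, so they are matched to one another or to $y_h$. As $|X|$ is even, none is matched to $y_h$. Both assertions follow.

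For (b), apply (a) and $(\ast)$ to the earlier state in which $y_i$ had just dealt with the entry. Part (c) follows from (b) by induction on $i$, since $y_i$ has dealt with every entry that it prefers to its current one. □

### Obtaining a split

From here through Proposition 5, $G$ has $W$ agents, maximum degree at most 3 and a given perfect matching $M$. The run starts with $N=M-aM(a)$, and $N$ is kept near-perfect in $G[U]$. By Lemma 2(b) applied to $M$, the call Scan($a$) never returns.

Write $D,A,R$ for the sets of Proposition 1 in $G[U]$, and let $\rho=|R|$. These depend only on $U$. If a grow step removes $z$ and $w$, every near-perfect matching of $G[U-z-w]$ extends by the edge $zw$. Hence $D$ and $R$ can only shrink during a run.

**Lemma 3.** *In each of the following cases, we obtain a split $(F',V_1,V_2)$ in $O(|V\setminus V_2|)$ time.*

- *(a) The run halts at $z$. Here $V_2=U-z$.*
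- *(b) The state is initial or immediately follows a grow step, and $y_h$ has a neighbour $x\in D$. Here $V_2=U\setminus R$.*

*Proof.* For (a), take $F'=F+y_hz$ and apply Lemma 2(c) and (a).

For (b), take $F'=F$. A perfect matching of $G[V_1]$ consists of one on $V\setminus(U\cup S)$, the edge $y_hx$, and one on $R-x$. Let $M'$ be as in Condition 3 of Definition 1. Then $F\subseteq M'$ by Lemma 2(c). The agent $y_h$ has no finished neighbour, by Lemma 1(a) applied before the last step, if there was one. So Lemma 2(a) shows that $M'$ restricts to a near-perfect matching of $G[U]$. By Proposition 1 it matches $U\setminus R$ within itself.

In both cases $N$ restricts to a perfect matching of $G[V_2]$, which we leave in place. □

When $R$ and its complement are both large, the next lemma gives a balanced split.

**Lemma 4.** *From any state, a split with $|V_1|\le\rho$ and $|V_2|\le W-\rho$ can be found using $O(W)$ further steps and $O(W)$ additional time.*

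*Proof.* Fix the current sets $D,A,R$. Delete $A$ from the graph, restrict $N$ to $U\setminus R$, and continue the run. No earlier step examined an agent that is still in $U$. So the whole execution is a run in $G-A$, and Lemma 1 applies to it. It halts precisely when it examines an agent of $D$.

In any state of the continuation, call the blocks and the components of $G[D]$ *houses*, and call the agents of $T\cup A$ *tenants*. The houses are disjoint and factor-critical, and there is one more house than there are tenants. By Lemma 1(a) and (c), every outside neighbour of a house in $G$ is a tenant or lies in $S$. Consequently:

> $(\ast\ast)$ Every perfect matching of $G$ containing $F$ matches $y_h$ and the tenants into distinct houses.

In such a matching, $y_h$ is matched neither into $A$ nor to an entry that it has just dealt with. So Lemma 2(b) and (c) remain true for perfect matchings of $G$, where the deleted entries that an agent passes count as dealt with. In particular Scan($a$) does not return, and the run halts at some $z\in D$.

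Set aside the house containing $z$. Assign each owner to its block, and assign $A$ to the remaining components of $G[D]$ using a perfect matching of $G[R-z]$. This is a bijection from tenants to adjacent houses. Let each tenant rank its adjacent houses by its best neighbour in each. Starting from this bijection, Top Trading Cycles finds in linear time a bijection that is Pareto optimal for the tenants [2, 25]. Let $F'$ consist of $F+y_hz$ and the edge from each tenant to its best neighbour in its assigned house.

Let $M'$ be a perfect matching in which no agent of $V(F')$ is worse off than in $F'$. It contains $F+y_hz$. By $(\ast\ast)$ it induces a bijection from tenants to the remaining houses, and no tenant has a worse house. This bijection is therefore the one computed, and so $F'\subseteq M'$.

Put $V_1=D\setminus V(F')$ and $V_2=V\setminus(R\cup V(F'))$. No edge joins these sets, since all outside neighbours of $D$ lie in $V(F')$. Each house has lost exactly one agent, so its remainder can be matched by one Edmonds search. The set $X$ is matched as before, and the unvisited agents outside $R$ are matched by $N$. This supplies perfect matchings of both parts. □

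### Obtaining a split quickly

A grow step may reduce $\rho$ drastically. The following lemma lets us change $N$ so that the search explores the small surviving part of $R$ and keeps the rest.

**Lemma 5.** *Suppose that the next step is a grow step removing $z$ and $w=N(z)$. Let $D',A',R'$ be the sets of Proposition 1 in $G[U-z-w]$. Suppose that $R'\ne R$ and that $w$ has no neighbour in $D'$. Then $N$ can be changed in $O(|R'|)$ time so that the call made by the grow step at $z$ returns, and:*

- *(a) from the grow step to the return there are between $|R'|$ and $4|R'|+1$ steps;*
- *(b) afterwards $\rho\ge |R|-|R'|-1$.*

*Proof.* If $z$ had no neighbour in $D'$, Proposition 2 would give $R\subseteq R'$, a contradiction. So let $x\in D'$ be adjacent to $z$. Replace the edges of $N$ inside $R'+z+w$ by $zx$ and a perfect matching of $G[R'-x]$. The new matching misses only $w$, and the grow step now calls Scan($x$).

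We claim that the territory $Z$ of this call stays inside $R'$. While it does, $R'\setminus Z$ is a union of edges of $N$. By Lemma 1(e), $G[R'-y_h]$ then has a perfect matching, so $y_h\in D'$. Every unvisited neighbour of $y_h$ therefore lies in $R'$ and is matched by $N$ within $R'$. This proves the claim, and shows that the run cannot halt during the call.

When the call returns, $Z$ consists of $t+1$ blocks and $t$ owners, for some $t$. By Lemma 1(a) and (c), the outside neighbours of these blocks within $R'$ are among these owners. Proposition 2, applied to $G[R']$, gives $Z=R'$. There have thus been $(|R'|+1)/2$ grow steps, each with its own return. Apart from the first step, at most four steps belong to each agent of $R'$. This proves (a).

For (b), let $U$ denote the set before the grow step, and let $D'',A'',R''$ be the sets for $G[U\setminus(R'+z)]$. In $G[U]$, the outside neighbours of $D'$ lie in $A'+z$, so no edge joins $D'$ to $D''$. The components of $G[D']$ and $G[D'']$ are therefore $|A'|+|A''|+2$ odd sets whose outside neighbours lie in $(A'\cup A'')+z$. Proposition 2 gives $R\subseteq (R'\cup R'')+z$. □

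Procedure Advance, shown in Figure 2, applies this repair at every scale. Steps that have been undone are no longer part of the run. Outputting a split ends all calls.

```
Advance(k):                              // requires ρ ≥ 2^k
  if k = 0
    perform one step;
    if the run halts, output the split of Lemma 3(a);
    return;
  while this call has lengthened the run by fewer than 2^k steps
    Advance(k−1);
    if ρ < 2^k
      find the first step after which ρ < 2^k;
      undo the run to just before that step;
      // it is a grow step; let z, w, D', R' be as in Lemma 5
      if ρ < 2^(k+1)
        return;
      else if w has a neighbour in D'
        redo the step and output the split of Lemma 3(b);
      else
        change N as in Lemma 5;
        run until the call made for z returns;
```
**Fig. 2.** Procedure Advance.

**Lemma 6.** *Suppose that Advance($k$) is called with $\rho\ge2^k$. It never undoes an earlier step, and never lengthens the run by more than $10\cdot2^k$ steps. It takes $O((k+1)2^k\log W)$ time, apart from outputting a split. If it returns, then $\rho\ge 2^k$, and either the run has gained at least $2^k$ steps or $\rho<2^{k+1}$.*

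*Proof.* We use induction on $k$, the case $k=0$ being immediate.

Consider an iteration that begins with $\rho\ge2^k$ and in which Advance($k-1$) returns. If still $\rho\ge2^k$, then by induction the run has gained at least $2^{k-1}$ steps.

Otherwise the step located by the procedure belongs to this iteration. Since $\rho$ is non-increasing along the run and is at least $2^{k-1}$ at its end,
$$2^{k-1}\le|R'|<2^k.\tag{1}$$
After the undoing we have $\rho\ge2^k$, so an immediate return is as claimed. If Lemma 5 is used, then $|R|\ge2^{k+1}$. By (1) the run gains at least $2^{k-1}$ steps, and ends with $\rho\ge 2^{k+1}-(2^k-1)-1=2^k$.

Thus every completed iteration preserves $\rho\ge2^k$ and gains at least $2^{k-1}$ steps, so there are at most two iterations. An iteration starts with a gain below $2^k$. The recursive call adds at most $5\cdot2^k$ steps and Lemma 5 adds at most $4\cdot2^k$, which gives the bound $10\cdot 2^k$.

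For the running time, store the sets $B_i$, $C_i$ and the blocks using union by size without path compression. Each step then takes $O(\log W)$ time in the worst case. We log all changes, including changes to $N$, so that undoing an operation can be charged to performing it.

Each visited agent also stores the number of the step that removed it from $U$. This gives access to the set $U$ of any earlier state. A near-perfect matching of that set consists of the current $N$ and the pairs recorded since. We can therefore test whether $\rho\ge2^k$ in any earlier state in $O(2^k)$ time, and binary search finds the required step with $O(k)$ tests.

As $2^k\le W$, the running time satisfies $\tau_0=O(\log W)$ and $\tau_k\le2\tau_{k-1}+O(2^k\log W)$. The stated bound follows. □

**Proposition 5.** *Given a perfect matching in an instance with $W$ agents and maximum degree at most 3, we can find a Pareto optimal perfect matching in $O(W\log^3W)$ time.*

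*Proof.* If $W<44$, use exhaustive search. Otherwise let $\kappa$ be the largest integer with $44\cdot2^\kappa\le W$. Fix an agent $a$, and let $\rho_0$ be the value of $\rho$ in the initial state.

We perform rounds $k=0,1,\dots,\kappa$ until a split is found, restoring the initial state before each round. In round $k$, if $\rho_0<2^k$, we output the split of Lemma 3(b), which applies because $M(a)\in D$. Otherwise we call Advance($k$). There are two cases.

- *Case (i): a split is output in round $k$.* Put $s=|V\setminus V_2|$. At most $1+20\cdot2^k$ agents are visited, and at most $2^k$ unvisited agents lie outside $V_2$. Hence $s\le22\cdot2^k\le W/2$.

  We claim that $s\ge2^{k-3}$. This is clear for $k=0$, so let $k\ge1$. If $\rho_0<2^k$, then $s\ge\rho_0\ge2^{k-1}$ by the previous round. Otherwise the first recursive call of Advance($k$) repeats round $k-1$, and so outputs nothing. If the split is found later in the first iteration, then $s\ge|R'|\ge2^{k-1}$ by (1). If it is found in the second iteration, the run has at least $2^{k-1}$ steps, and hence at least $2^{k-3}$ visited agents.

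  All the rounds together therefore take $O(s\log^2W)$ time. We charge this to the $s$ agents outside $V_2$.

- *Case (ii): Advance($\kappa$) returns.* Then $\rho\ge2^\kappa>W/88$. Moreover, either at least $2^\kappa/4$ agents are visited or $\rho<2^{\kappa+1}\le W/22$. In both cases $W-\rho\ge W/352$. Lemma 4 gives, in $O(W\log W)$ time, a split whose parts each have at most $(1-1/352)W$ agents. We charge the total time, $O(W\log^2W)$, to all $W$ agents.

We now recurse on both parts and apply Proposition 4. In Case (i), the instance $G[V_2]$ and its matching are obtained in place by deleting $s$ agents. Its agents are all unvisited, so no reinitialisation is needed.

Each charge is $O(\log^2W)$ per agent. A charged agent either receives its final partner or passes to an instance that is smaller by a constant factor. Each agent is therefore charged $O(\log W)$ times. □

### The general case

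**Theorem 1.** *Given an SR instance and a matching $M$, a Pareto optimal matching $M^*\preceq M$ can be found deterministically in $O(m\log^3n)$ time.*

*Proof.* Let $H=(V,M\cup bp(M))$. The matchings $M'\preceq M$ are exactly the matchings of $H$ that cover $V(M)$. So it suffices to find a Pareto optimal matching of $H$ that covers $V(M)$. If $M$ is perfect, Propositions 3 and 5 do so.

Otherwise, run Scan($a$) in $H$ from an unmatched agent $a$, with $N=M$.

- If the run halts at $z$, put $F'=F+y_hz$ and $V_2=U-z$.
- If Scan($a$) exhausts its list, stop just before it returns, and put $F'=\emptyset$ and $V_2=U$.

In both cases $V_1=V\setminus(U\cup S)$ has a perfect matching. Compute a Pareto optimal perfect matching $M_1$ of $H[V_1]$ by Propositions 3 and 5. Recursively compute a Pareto optimal matching $M_2$ of $H[V_2]$ that covers $V(N)$. Then $M^*=F'\cup M_1\cup M_2$ covers $V(M)$.

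Let $M'\preceq M^*$. In the first case $M'$ covers all visited agents, so by Lemma 2 it contains $F'$ and matches $V_1$ within itself. In the second case $M'$ covers all visited agents other than $a$, so by Lemma 2(b) it cannot cover $a$. The blocks then use up the owners, and $X$ has no neighbour in $U$, so again $V_1$ is matched within itself. In both cases the choice of $M_1$ and $M_2$ gives $M'=M^*$.

Each agent is visited by at most one of these runs, and the graphs $H[V_1]$ are disjoint. The total time is therefore $O(m\log^3n)$. □

**Corollary 1.** *A maximum Pareto optimal matching can be found with one maximum cardinality matching computation and $O(m\log^3n)$ additional time. In particular, it can be found deterministically in $O(\sqrt n\,m)$ time.*

*Proof.* Apply Theorem 1 to a maximum matching, which can be found in $O(\sqrt n\,m)$ time [22]. Every matched agent remains matched. □

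A recent preprint [24] gives a randomised $(n+m)^{1+o(1)}$-time algorithm that finds a maximum matching with probability at least $2/3$. Using that algorithm, Corollary 1 gives the same guarantees for maximum Pareto optimal matchings. Nothing else in this paper depends on [24].

## 4 Matchings with few blocking pairs

Every optimal solution of Min-BP is Pareto optimal [3, Corollary 1]. The bounds in this section therefore hold whether or not the output is required to be Pareto optimal.

### The reduction

Let $\Phi$ be a constraint satisfaction instance with $p$ variables over a domain $\Sigma$ and with $c\ge1$ constraints. Each constraint $e$ lists the allowed assignments $\alpha$ to its variables. Let $\lambda$ be the total length of these lists.

Let $L\ge\max(2,|\Sigma|)$ be a power of two, and identify $\Sigma$ with a subset of $\Lambda=\mathbb F_2^{\log_2L}$. For distinct $\sigma,\sigma'\in\Lambda$, the inner products $\langle\sigma,\ell\rangle$ and $\langle\sigma',\ell\rangle$ differ for exactly $L/2$ vectors $\ell\in\Lambda$.

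We create an SR instance $I$ with the following agents:

- $x_e^0,\dots,x_e^{2L}$ for each constraint $e$, with superscripts modulo $2L+1$;
- $u_{e,\alpha}$ and $u'_{e,\alpha}$ for each allowed assignment $\alpha$ of each constraint $e$;
- $s^0_{v,\ell},\dots,s^3_{v,\ell}$ for each variable $v$ and each $\ell\in\Lambda$, with superscripts modulo 4.

Thus $n=c(2L+1)+2\lambda+4pL$. Let $O_e$ be the set of agents $u_{e,\alpha}$ belonging to $e$, and put
$$P_{e,\alpha}=\{s_{v,\ell}^{\langle\alpha(v),\ell\rangle}: v\text{ occurs in }e,\ \ell\in\Lambda\},\qquad Q^b_{v,\ell}=\{u_{e,\alpha}:s^b_{v,\ell}\in P_{e,\alpha}\}.$$
Inner products are read as 0 or 1, so $Q^2_{v,\ell}$ and $Q^3_{v,\ell}$ are empty. The preference lists are as follows, where a bracketed set may be ordered arbitrarily.

$$
\begin{array}{rll}
x_e^0: & [O_e]\;\; x_e^1\;\; x_e^2\;\;\dots\;\; x_e^{2L}\\
x_e^i: & x_e^{i+1}\;\; x_e^{i+2}\;\;\dots\;\; x_e^{i+2L} & (1\le i\le 2L)\\
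u_{e,\alpha}: & u'_{e,\alpha}\;\; [P_{e,\alpha}]\;\; x_e^0\\
u'_{e,\alpha}: & u_{e,\alpha}\\
s^b_{v,\ell}: & s^{b+1}_{v,\ell}\;\; [Q^b_{v,\ell}]\;\; s^{b-1}_{v,\ell} & (0\le b\le3)
\end{array}
$$

**Lemma 7.** *If $\Phi$ is satisfiable, then $I$ has a matching with exactly $c$ blocking pairs.*

*Proof.* Let $\varphi$ satisfy $\Phi$. For each constraint $e$, match $x_e^0$ to $u_{e,\alpha}$, where $\alpha$ is the restriction of $\varphi$. Match every other $u_{e,\beta}$ to $u'_{e,\beta}$, and match $x_e^i$ to $x_e^{i+L}$ for $1\le i\le L$. For each $v$ and $\ell$, let $b=\langle\varphi(v),\ell\rangle$, and take the edges $s^b_{v,\ell}s^{b+1}_{v,\ell}$ and $s^{b+2}_{v,\ell}s^{b+3}_{v,\ell}$.

The agent $x_e^0$ prefers its partner to every $x_e^i$. Each other $x_e^i$ has a partner of rank $L$ or $L+1$. The ranks that two such agents give each other sum to $2L+1$, so they cannot both be at most $L$. Hence no edge between $x$-agents blocks.

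Every unused edge between $s$-agents has an end with its first choice. An agent $u_{e,\beta}$ matched to $u'_{e,\beta}$ also has its first choice. If $u_{e,\alpha}$ is matched to $x_e^0$, then all agents of $P_{e,\alpha}$ have their first choices. So the only blocking pairs are the $c$ pairs $u_{e,\alpha}u'_{e,\alpha}$ with $u_{e,\alpha}$ matched to $x_e^0$. □

Given a matching of $I$, say that $e$ *selects* $\alpha$ if $x_e^0$ is matched to $u_{e,\alpha}$. A constraint is *undecided* if it selects nothing. A variable is *disputed* if two selected assignments give it different values.

**Lemma 8.** *A matching with $n_1$ undecided constraints and $n_2$ disputed variables has at least $n_1L+n_2L/2$ blocking pairs. In particular, if $\Phi$ is unsatisfiable, every matching has at least $L/2$ blocking pairs.*

*Proof.* Let $e$ be undecided. Its $2L+1$ agents $x_e^i$ are matched only to one another, so some $x_e^j$ is unmatched. If $x_e^{j+r}$ is matched to $x_e^{j+t}$, where $0<r<t\le2L$, then $x_e^{j+t}$ prefers $x_e^j$ to its partner. Every other unmatched $x_e^i$ also blocks with $x_e^j$. This gives at least $L$ blocking pairs among these agents.

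Now let $v$ be disputed. For at least $L/2$ vectors $\ell$, each of $Q^0_{v,\ell}$ and $Q^1_{v,\ell}$ contains an agent $u_{e,\alpha}$ matched to its last choice $x_e^0$. Fix such an $\ell$. The agents $s^0_{v,\ell}$ and $s^1_{v,\ell}$ cannot both have their first choices, so let $s^b_{v,\ell}$ be one that does not.

If $s^b_{v,\ell}$ is matched to some $u_{f,\beta}$, then $u_{f,\beta}u'_{f,\beta}$ blocks. Otherwise $s^b_{v,\ell}$ is unmatched or has its last choice, and it blocks with the above agent of $Q^b_{v,\ell}$. In both cases the blocking pair, together with the matching, determines $(v,\ell)$. Hence all the pairs counted are distinct.

Finally, if $n_1=n_2=0$, the selected assignments combine to satisfy $\Phi$. □

By Lemma 9 in the Appendix, the lists can be made complete and $n$ made even, adding at most one agent, without affecting these bounds.

### Inapproximability

**Theorem 2.** *The following hold for Min-BP with strict preferences.*

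- *(i) For every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard.*
- *(ii) There is a constant $\delta>0$ such that, for every sufficiently large $d$, approximation within $\delta d$ is NP-hard for lists of length at most $d$.*
- *(iii) Let $g$ be positive, computable, non-decreasing and unbounded. Unless FPT = W[1], no polynomial-time algorithm has ratio $\max(1,n/g(n))$.*

*Parts (i) and (iii) hold even when the lists are complete and $n$ is even.*

*Proof.* For (i) and (ii) we use 3SAT formulae in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulae of this kind from those in which every assignment violates at least a fraction $\gamma$ of the clauses [14]. Here $|\Sigma|=2$, $\lambda=7c$ and $p\le c$.

(i) We may assume that $\varepsilon<1$. Let $L$ be the least power of two with $L^\varepsilon>30c^2$, so that the reduction is polynomial. After completing the lists, $n\le15cL$. On a satisfiable formula, an $n^{1-\varepsilon}$-approximation returns a matching with at most
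$$c\,n^{1-\varepsilon}\le15c^2L^{1-\varepsilon}<L/2$$
blocking pairs. By Lemma 8, this is impossible on an unsatisfiable formula.

(ii) For $d\ge50$, let $L$ be the largest power of two with $3L+2\le d$. Then $L\ge16$ and $L>d/7$. Every list of $I$ has length at most $\max(2L+7,\,3L+2,\,37)\le d$.

Given a matching, give each undisputed variable its value in the selected assignments, if it has one, and set the remaining variables arbitrarily. This violates at most $n_1+5n_2$ clauses. In the negative case we therefore have $n_1+5n_2\ge\gamma c$, and Lemma 8 gives at least $\gamma cL/10>\gamma cd/70$ blocking pairs. By Lemma 7, we may take $\delta=\gamma/70$.

(iii) Deciding whether a graph $H$ has a clique of size $k$ is W[1]-hard with parameter $k$ [11]. Assume that $2\le k\le|V(H)|$. Take $k$ variables over $\Sigma=V(H)$, and require every two of them to have adjacent values. Thus $c=\binom k2$.

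Let $L$ be the least power of two with $L\ge|V(H)|^2$ and $g(L)>8k^4$. The reduction takes $f(k)|V(H)|^{O(1)}$ time for a computable function $f$. Since $\lambda\le cL$, the completed instance has $L\le n\le8k^2L$. Hence $c<L/2$ and $cn/g(n)<L/2$. By Lemmas 7 and 8, the supposed algorithm returns fewer than $L/2$ blocking pairs exactly when $H$ has a clique of size $k$. This would give FPT = W[1]. □

## 5 Concluding remarks

Three questions remain. Firstly, Pareto optimality can be tested in $O(m)$ time [3], and we do not know whether the logarithmic factors in Theorem 1 can be removed. Secondly, Lemma 2(c) relies on strict preferences, so an analogue of Theorem 1 with ties would need a further idea. Finally, Theorem 2(ii) and [6] show that, unless P = NP, the best polynomial-time ratio for lists of length at most $d$ is $\Theta(d)$, but they leave the leading constant open.

## Appendix

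Here we give the two arguments deferred above.

*Proof of Proposition 3.* Replace each agent $v$ of degree $d$ by agents $v^1,\dots,v^d$ and $\bar v^1,\dots,\bar v^{d-1}$. If $u$ is the $i$th choice of $v$, and $v$ is the $j$th choice of $u$, put $e(v^i)=u^j$. The new lists are as follows, with undefined entries omitted:
$$v^i:\ \bar v^{i-1}\;\; e(v^i)\;\;\bar v^i,\qquad\qquad \bar v^i:\ v^{i+1}\;\; v^i.$$

In a perfect matching of $G'$, the $d-1$ barred agents take $d-1$ of the unbarred ones. So exactly one $v^r$ is matched to $e(v^r)$. The other edges are then forced: $v^i\bar v^i$ for $i<r$, and $v^i\bar v^{i-1}$ for $i>r$. Matching each $v$ to its $r$th choice defines the bijection.

Decreasing $r$ makes none of the agents replacing $v$ worse off, whereas increasing $r$ makes $v^r$ worse off. Hence $\preceq$ is preserved in both directions. The size and time bounds are immediate. □

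**Lemma 9.** *The instance $I$ of Section 4 extends to an instance $I'$ with complete lists, an even number of agents and at most one new agent, such that:*

- *(a) every pair that blocks the restriction to $I$ of a matching $M'$ of $I'$ also blocks $M'$;*
- *(b) if $\Phi$ is satisfiable, then $I'$ has a matching with $c$ blocking pairs.*

*Proof.* If $n$ is odd, add an agent with an empty list. Fix a linear order on all agents, and append the missing entries to every list in this order. Each agent prefers all its original neighbours to all its new ones, which gives (a).

For (b), take the matching of Lemma 7. Its unmatched agents in $I'$ are even in number and pairwise non-adjacent in $I$. Pair them consecutively in the fixed order. This does not change which original edges block.

A new edge cannot block if one of its ends is matched along an original edge. If it joins two formerly unmatched agents who are not partners, then the earlier of the two in the fixed order prefers its own partner. Hence no new edge blocks. □
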